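# Differentially Private Synthetic Strings that Preserve Substring Frequencies of All Lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to replace a private string $S\in\Sigma^n$ by a synthetic string on which frequency-based mining gives the same answers. Neighboring strings differ in one letter. For $0<\epsilon\le1$, we give a polynomial-time $\epsilon$-differentially private algorithm that outputs a string $T\in\Sigma^n$. With high probability, every pattern $P$, of every length, occurs equally often in $S$ and $T$, up to an additive error of $\epsilon^{-1}\,\mathrm{polylog}(n|\Sigma|)\cdot|P|/\mathrm{per}(P)$, where $\mathrm{per}(P)$ is the smallest period of $P$. For aperiodic patterns the bound does not depend on the length of the pattern. For each $P$ with $|P|\le\epsilon n/8$, it is optimal up to the polylogarithmic factor, even among algorithms that release only the count of $P$. The main difficulty is to realize all the counts by one string, since small errors on short patterns can combine into large errors on long ones. The result is theoretical, and the power of the logarithm is large.**

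***Index Terms*—differential privacy, synthetic data, string sanitization, de Bruijn graphs, frequent pattern mining**

## I. Introduction

Genomes, texts and activity logs are strings, and much of what is mined from them depends only on substring frequencies. Chen et al. [1] asked how to sanitize *a single string* under differential privacy (DP) so that such mining stays accurate. They fix a length $k$ and release a reweighted order-$k$ de Bruijn graph. The analyst is then tied to one value of $k$, and the released graph need not belong to any string. We show that one can release an actual string that serves all $k$ at once.

**Privacy and Utility Setting.** Only the length $n$ and the alphabet $\Sigma$ are public. We protect each letter of $S$, as in [2], [3]. This differs from the edge-level relation of [1]: changing a letter alters up to $k$ length-$k$ substrings, for every $k$. Utility is the additive error in the number $\mathrm{occ}_S(P)$ of occurrences of a pattern $P$. The right unit for this error is
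$$w(P)=|P|/\mathrm{per}(P).$$

**Contributions.**

1. We give a polynomial-time $\epsilon$-DP algorithm, for $\epsilon\le1$, whose output string has error $\epsilon^{-1}\mathrm{polylog}(n|\Sigma|)\,w(P)$ on all patterns simultaneously, with high probability. The output has the same length and alphabet as $S$, with no separators. See Section V.

2. Its first stage, ASSEMBLE, privately builds a string in which the *intended* occurrences of every pattern are about as numerous as in $S$. This string may also have many accidental occurrences. See Section VI.

3. Its second stage, RESPLICE, removes the surplus at all lengths by cutting and rejoining the string. It is deterministic and never looks at $S$. See Section VII.

4. We show that error $\Omega(w(P)/\epsilon)$ is unavoidable for each single pattern of length at most $\epsilon n/8$. See Section VIII.

## II. Teaser: Mining a Synthetic String

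**Example 1.** Every length-$k$ pattern with smallest period at least $k/2$ has $w(P)\le2$. So, for every $k$, these edges have the same multiplicities in the order-$k$ de Bruijn graphs of $S$ and $T$, up to $\epsilon^{-1}\mathrm{polylog}(n|\Sigma|)$. An analyst may choose $k$ and a frequency threshold after the release and run any existing miner on $T$. Such a pattern is misclassified only if its count is within this error of the threshold.

**Example 2.** Let $P$ consist of $k$ distinct letters. Let $S$ consist of $k$ copies of $P$, where the $i$-th letter of the $i$-th copy is replaced by a letter used nowhere else. The string $P^k$ has error at most $\ell$ on every pattern of length $\ell\le k$. Yet it contains $P$ exactly $k$ times, and $S$ does not contain $P$. Short-range errors below the noise level can thus create a frequent long pattern.

## III. Background and Related Work

**Strings.** We assume $|\Sigma|\ge2$ and write $\varnothing$ for the empty string. An *offset* or *position* is a boundary between letters. Occurrences of $P$ start at least $\mathrm{per}(P)$ apart, so **each letter lies in at most $2w(P)$ occurrences of $P$**. We use this fact throughout. We also use the Fine–Wilf theorem [20]: a string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

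**Differential Privacy.** An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]$ for all events $E$ and all $S,S'\in\Sigma^n$ that differ in one letter. We use the Laplace mechanism, adaptive composition, post-processing and group privacy [15]. Drawing a noise value takes unit time.

**DP in String Data.** Under the same neighboring relation, Steiner [2] studies approximate matching of a given pattern. Fichtenberger et al. [3] continually count patterns of bounded length, with error polynomial in that bound. For collections of length-$\ell$ documents, Bernardini et al. [4] release all substring counts with near-optimal error $\tilde O(\ell/\epsilon)$ under document-level privacy. Guo et al. [5] mine frequent substrings at that accuracy in near-linear time. These works output counts or patterns rather than a string.

**DP Synthetic Sequences.** Chen, Acs and Castelluccia [8] synthesize sequences from noisy $n$-grams and evaluate them empirically. Bun et al. [6] and Babashah et al. [7] prove guarantees for synthetic longitudinal data, in a different model with continual release and user-level privacy. Their error bounds grow polynomially with the window length. The closest work in technique is [7]. It observes that consistency can double the error at each step, whereas deficits need only grow additively. Our Step 1 uses the same asymmetry. We know of no earlier polynomial-time algorithm that outputs a string with polylogarithmic error on aperiodic patterns of unbounded length.

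**Borrowed Tools.** Our parsing is randomized recompression [10], [11]. The stability of such parsings under edits is known from [12], and their use for counting patterns by rectangle queries from [13]. We also use dyadic noise [14], Beck–Fiala rounding [16], cycle patching [17] and deterministic coin tossing [18]. Handling periodic regions through their endpoints follows synchronizing sets [19].

## IV. Classic DP Mechanisms and Their Limitations

The histogram of length-$k$ substrings has sensitivity up to $2k$. The Laplace mechanism therefore adds noise of order $k/\epsilon$, even for a single $k$, and the result is generally not the histogram of a string.

Accurate private counts would not by themselves solve our problem. One would still have to find a string that fits them, and exhaustive search takes exponential time. This gap matters elsewhere: two-way marginals are easy to release, but synthetic data preserving them cannot be generated efficiently if one-way functions exist [9].

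We do not build on the sampling mechanism of [1], because its released multiplicities are a deterministic function of the input. For example, its MSH variant maps multiplicity $m$ to $\lfloor\gamma/\ln\frac m{m-1}\rfloor$. This value differs for some consecutive $m$, so publishing it is not $(\epsilon,\delta)$-DP for any $\delta<1$.

## V. The Synthesis Problem and the Main Theorem

Fix $\epsilon\in(0,1]$ and $\beta\in(0,1)$, and let $\lambda=\log_2(2n|\Sigma|/\beta)$. All hidden constants are absolute.

**Problem 1.** Given $S\in\Sigma^n$, output $T\in\Sigma^n$ under $\epsilon$-DP so that $|\mathrm{occ}_T(P)-\mathrm{occ}_S(P)|/w(P)$ is small for every nonempty $P$.

**Theorem 1.** *There is an $\epsilon$-DP algorithm, running in time polynomial in $n$, $|\Sigma|$, $1/\epsilon$ and $\log(1/\beta)$, whose output $T\in\Sigma^n$ satisfies, with probability at least $1-\beta$,*
$$|\mathrm{occ}_T(P)-\mathrm{occ}_S(P)|=O\big(\lambda^{45}\,w(P)/\epsilon\big)\qquad\text{for all nonempty }P.$$

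We have not optimized the exponent.

The two stages communicate through a *labelling* of a cyclic string. A labelling declares each interval *good* or *bad*, so that single letters are good and subintervals of good intervals are good. Let $\mathrm{good}(P)$ be the number of good occurrences of $P$.

An interval $I$ is *barely bad* if it is bad but all its subintervals of length at most $|I|/104$ are good. The labelling is *$\sigma$-tame* if, for every string $Q$, some set of at most $\sigma$ letters of the cyclic string meets every barely bad occurrence of $Q$.

**Theorem 2 (ASSEMBLE).** *For an integer $\sigma=O(\lambda^{21}/\epsilon)$, a polynomial-time $\epsilon$-DP algorithm outputs a labelled cyclic string $T_0$ of length $n$ over $\Sigma$. With probability at least $1-\beta$, the labelling is $\sigma$-tame and $|\mathrm{good}(P)-\mathrm{occ}_S(P)|\le\sigma w(P)$ for all $P$.*

**Theorem 3 (RESPLICE).** *Given an integer $\sigma\ge1$ and a cyclic string of length $n$ over $\Sigma$ with a $\sigma$-tame labelling, a deterministic polynomial-time algorithm finds $T\in\Sigma^n$ with $|\mathrm{occ}_T(P)-\mathrm{good}(P)|=O(\lambda^{24}\sigma w(P))$ for all $P$.*

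Theorem 1 follows, since RESPLICE is post-processing. We first record two tools.

**Lemma 1 (private tables).** *For some even $\alpha=O(\lambda^7/\epsilon)$, the following can be done $O(\lambda)$ times, adaptively, in polynomial time, under $\epsilon$-DP overall, and with total failure probability at most $\beta/2$. Take a multiset of points in a two-dimensional grid of side $\mathrm{poly}(n,|\Sigma|)$ that changes by $O(\lambda)$ points between neighbors. Remove a publicly known sub-multiset. Output a multiset that agrees with the remainder within $\alpha/2$ on every rectangle.*

*Proof.* A point lies in $O(\lambda^2)$ dyadic rectangles, so Laplace noise of scale $O(\lambda^4/\epsilon)$ on their counts gives privacy. With probability $1-\beta/2$, all noise values are $O(\lambda^5/\epsilon)$. Subtract the known counts, and fit a nonnegative real table to the results, within this tolerance, by linear programming.

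By the Beck–Fiala theorem [16], if each variable lies in at most $t$ sets, the variables can be rounded up or down in polynomial time so that every set sum changes by at most $t$. Apply this to the dyadic rectangles. Every rectangle is a disjoint union of $O(\lambda^2)$ of them. ∎

Subtracting $\alpha/2$ gives a *lower estimate* of a count $c$, meaning an integer in $[c-\alpha,c]$.

**Lemma 2 (patching).** *Suppose that strings are linked end to start into cycles, and that a list of links meets every cycle. We can reassign the left sides of the listed links so that one cycle results. Each left side moves at most two places in the list, and each interval of the list gains and loses at most two left sides.*

*Proof.* For each odd $i$, and then each even $i$, exchange the left sides of links $i$ and $i+1$ if these links lie on different cycles. Each exchange merges the two cycles. ∎

## VI. The ASSEMBLE Mechanism

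### A. Parsing

The level-0 *phrases* of a string are its letters. Round $h$ merges level-$(h-1)$ phrases, called *children*, into level-$h$ phrases.

- Odd rounds are *run rounds*. They merge maximal runs of equal phrases.
- Even rounds are *pair rounds*. A fresh random function gives every string a *side*, L or R. Each L-phrase followed by an R-phrase is merged with it.

A phrase with children $C_1,\dots,C_k$ has the *triples* $(1,C_i,C_{i+1})$ for $i<k$, and $(0,C_k,C_1)$. The first entry is the *flag*.

The fate of a boundary depends only on its two adjacent phrases. So a substring between level-$h$ boundaries is parsed, up to level $h$, as if it stood alone. In particular, equal level-$h$ phrases have equal children. Also, if $A,A$ are adjacent level-$h$ phrases somewhere, then every $A^k$ parses at level $h$ into $k$ copies of $A$. We call these facts *locality*.

Write $Q\to_hY$ if $h$ is even, some level-$h$ phrase of $S$ has children $A,B$, and $Q=AY$ for a nonempty prefix $Y$ of $B$.

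**Lemma 3.** *Let $H=2\lceil\log_{4/3}(2n/\beta)\rceil$. The following hold for levels up to $H$, together with their mirror images.*

*(a) With probability at least $1-\beta/2$, $S$ is a single level-$H$ phrase.*

*(b) For fixed sides, the multisets of level-$h$ phrases and of their triples change by $O(\lambda)$ elements between neighbors.*

*(c) For every $P$ and $h$, there are $O(\lambda)$ offsets that include the first two level-$h$ boundaries inside any occurrence of $P$ in any string.*

*(d) From any $Q$, only $O(\lambda)$ strings are reachable by arrows with decreasing indices.*

*Proof.* (a) By locality, adjacent phrases differ after a run round. Each boundary then disappears in the next round with probability $1/4$.

(b) Suppose two factorizations agree outside a stretch of at most $m$ phrases. After one more round they agree outside a stretch of at most $m+2$ phrases. Flag-1 triples are determined by adjacent pairs at level $h-1$, and flag-0 triples by phrases at level $h$.

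(c) Start with the letters of $P$ and discard the first and last. In each round, parse what remains and discard the first and last resulting groups. By induction, the groups that remain after round $h$ are level-$h$ phrases in every occurrence, and no discarded group has a level-$h$ boundary inside it. Take the ends of the discarded groups and of the first remaining phrase.

(d) Run the same procedure on $Q$, discarding only on the right. Let $t_g(Q)$ be the length that remains after round $g$. In any string with prefix $Q$, the last level-$g$ boundary inside $Q$ is among $t_0(Q),\dots,t_g(Q)$. So $Q=AY\to_hY$ implies $|A|=t_g(Q)$ for some $g<h$. The boundary after $A$ survives the rounds before $h$, which gives $t_g(Y)=\max(0,t_g(Q)-|A|)$ for all $g<h$. Hence every reachable string other than $Q$ is a suffix of $Q$ starting at some $t_g(Q)$. ∎

### B. Construction

After round $h$, the mechanism holds level-$h$ *pieces*. These are strings of total length $n$, each declared *exact* or *inexact*. Each piece has a *head* and a *tail*, which are the prefix and suffix that we trust. For an exact piece $A$ they are $A{\dashv}$ and ${\vdash}A$, where $\vdash$ and $\dashv$ are end markers.

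For a string $Y$, possibly ending in $\dashv$, let
$$e_h(Y)=\#\{\text{pieces whose head starts with }Y\}-\#\{\text{phrases }B\text{ of }S: B{\dashv}\text{ starts with }Y\},$$
both counted at level $h$. Define $e'_h(X)$ in the same way for tails and suffixes. With $d_h=(h+1)\alpha$, we maintain
$$-d_h\le e_h(A{\dashv})=e'_h({\vdash}A)\le0,\qquad |e_h(\varnothing)|\le4h\alpha.\tag{1}$$

Put $\eta=4(H+1)\alpha$. In the accuracy analysis we assume that Lemmas 1 and 3(a) succeed. If any step cannot be carried out, the mechanism returns a fixed output.

**Level 0.** For each letter, create as many exact copies as a lower estimate of its count, truncated at zero. Reach total length $n$ by adding at most $\alpha$ inexact copies of each letter. These have empty heads and tails.

Round $h=1,\dots,H$ has five steps.

**Step 1: exact pieces.** The candidates are the sequences $(A)$ and $(A,B)$ in a pair round, and $(A,\dots,A)$ with at most $n$ terms in a run round. Here $A$ and $B$ range over the exact pieces. For each candidate, obtain a lower estimate $\tilde c$ of the number of level-$h$ phrases with these children. Concatenate exact pieces into $\max(0,\tilde c-d_{h-1})$ copies of it. These are the exact level-$h$ pieces.

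If $A$ occurs $c$ times as a level-$(h-1)$ phrase, this uses at most $\max(0,c-d_{h-1})$ copies of $A$. They are available by (1). A phrase that is not a candidate occurs at most $d_{h-1}$ times. So the first part of (1) holds at level $h$.

Cancel each new exact piece against an equal phrase of $S$. Call the other level-$h$ phrases *residual*. No string is a residual phrase more than $d_h$ times.

**Step 2: units.** In a pair round, every unused piece is a *unit*. In a run round, every inexact piece is a unit, and the unused exact copies of each $A$ are concatenated into units called *stacks*, as follows.

Let $r_i$ count the residual phrases made of at least $i$ copies of $A$. The number $y$ of unused copies satisfies $\sum_ir_i-d_{h-1}\le y\le\sum_ir_i$. From lower estimates $\tilde r_i$, set
$$s_i=\max\big(0,\ \max_{i'\ge i}\tilde r_{i'}-d_{h-1}\big).$$
Then $r_i-d_h\le s_i\le\max(0,r_i-d_{h-1})$, so $\sum_i s_i\le y$. Form stacks so that exactly $s_i$ have height at least $i$. Turn $d_h$ further copies, or all that are left if there are fewer, into stacks of height one. Put any remaining copies into one last stack.

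As a unit, a stack of $A$ has head $A{\dashv}$ and tail ${\vdash}A$. A boundary between two copies in a stack is a *seam*. For each $A$,
$$\big|\#\{\text{stacks of height}\ge i\}-r_i\big|\le d_h+1,\qquad 0\le\sum_{i\ge2}r_i-\#\text{seams}\le2d_h+1.\tag{2}$$
Indeed, the number of seams is $y$ minus the number of stacks. Without a last stack it equals $\sum_{i\ge2}s_i$, and with a last stack there are more than $r_1$ stacks. If $A$ has no exact copies, (2) follows from (1).

**Step 3: a private table.** Let $R$ consist of the triples of the residual phrases, with one $(1,A,A)$ removed for each seam. This removal is possible by (2). Let $R(f,X,Y)$ count the triples $(f,A,B)$ in which ${\vdash}A$ ends with $X$ and $B{\dashv}$ starts with $Y$. The number of units whose head starts with $Y$ is then
$$R(0,\varnothing,Y)+R(1,\varnothing,Y)+e_{h-1}(Y),$$
and symmetrically for tails.

Build the trie of the units' heads and the trie of their reversed tails. Map each triple to its deepest matching node in each trie. With nodes in depth-first order, $R(f,X,Y)$ is a rectangle count whenever $X$ and $Y$ are nodes. By Lemmas 1 and 3(b), we obtain a multiset $Z$ of entries, each with a flag, a left node and a right node, that approximates $R$.

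Add or delete entries until $Z$ has one entry per unit. If $Z$ is nonempty, make sure that some entry has flag 0. This changes at most $\alpha+|e_{h-1}(\varnothing)|+1$ entries. Hence
$$|Z(f,X,Y)-R(f,X,Y)|\le4h\alpha\le\eta$$
for all nodes $X,Y$.

Call $(X,Y)$ *certified* if both are nodes and $Z(1,X,Y)>\eta$. A certified pair has $R(1,X,Y)>0$. It stays certified when $X$ is replaced by a suffix or $Y$ by a prefix.

**Step 4: linking.** Match the units' heads to the entries' right nodes. Work from the leaves to the root, and at each node match as many unmatched items of its subtree as possible. The number of pairs with exactly one member in the subtree of $Y$ equals the imbalance of that subtree, which is at most $|e_{h-1}(Y)|+2\eta$. Match tails to left nodes in the same way.

Each entry now links the end of a unit to the start of a unit. List the links in the depth-first order of their heads and apply Lemma 2, moving flags with left sides. Then remove the links with flag 0. The remaining links are the *joints* of round $h$. The resulting paths of units are the inexact level-$h$ pieces. There are $Z(0,\varnothing,\varnothing)$ of them, which proves the second part of (1).

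**Step 5: heads and tails.** The head of a new inexact piece depends on its first unit.

- If that unit is inexact, the piece inherits its head.
- If it is a stack, the head is the full content of the stack.
- If it is an exact $A$ in a pair round, the head is $AY$. Here $Y$ is the longest marker-free prefix of the next unit's head for which $({\vdash}A,Y)$ is certified. It is empty if there is no such prefix or no next unit.

Tails are defined symmetrically.

**Output.** Concatenate the at most $\eta+1$ level-$H$ pieces into a cycle $T_0$. An interval is good in the following cases.

- It is a single letter, or lies inside an exact piece or a stack of any round.
- It spells $XY$ across a joint, where $X$ is a suffix of the left unit's tail, $Y$ is a prefix of the right unit's head, and $(X,Y)$ was certified in that round.

By induction, heads and tails are good, and so are subintervals of good intervals.

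The string $S$ is accessed only through $O(\lambda)$ uses of Lemma 1. So the mechanism is $\epsilon$-DP for every choice of sides, and hence for random sides. Sides need only be drawn for the phrases of $S$, so the running time is polynomial.

### C. Analysis

Fix a round $h$. Let $M(f,X,Y)$ count the flag-$f$ links whose left tail ends with $X$ and whose right head starts with $Y$. Put $\Delta=|M-R|$.

**Lemma 4.** *Let $\mathcal F$ be a single pair $(f,X)$, or a set of pairs of the forms $(0,\varnothing)$ and $(1,{\vdash}A)$. Then*
$$\sum_{(f,X)\in\mathcal F}\Delta(f,X,Y)\le|e_{h-1}(Y)|+\sum_{(f,X)\in\mathcal F}\big(|e'_{h-1}(X)|+O(\eta)\big).$$
*The mirror statement also holds.*

*Proof.* No triple or link is counted by two members of $\mathcal F$. If $Y$ is not a node, then $M=0$ and the sum is at most $|e_{h-1}(Y)|$. Likewise, a term whose $X$ is not a node is at most $|e'_{h-1}(X)|$.

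For the other terms, replacing $R$ by $Z$ costs $\eta$ per term. Replacing left nodes by their matched tails costs $|e'_{h-1}(X)|+2\eta$ per term. Replacing right nodes by their final heads costs $|e_{h-1}(Y)|+2\eta+4$ in total. ∎

The error $e_{h-1}(Y)$ appears only once on the right. This will prevent errors from multiplying over the rounds.

If $(X,Y)$ is not certified, then either $R(1,X,Y)\le2\eta$ or $M(1,X,Y)=0$. In both cases,
$$R(1,X,Y),\ M(1,X,Y)\le\Delta(1,X,Y)+2\eta.\tag{3}$$

**Lemma 5.** *For a given round and given strings $A,B$, each of the following happens $O(\eta)$ times, where "joint" refers to that round.*

*(a) In a pair round, exact units $A$ and $B$ meet at a joint.*

*(b) In a pair round, an exact unit $A$ of side L has a joint on its left or none on its right; symmetrically for side R.*

*(c) In a run round, a joint touches a stack of $A$, or a stack of $A$ has a given height.*

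*Proof.* By (1) and Lemma 4, $\Delta=O(\eta)$ when each of $X,Y$ is empty or carries a marker. For (a), $R(1,{\vdash}A,B{\dashv})\le d_h$. For (b), $R(1,\varnothing,A{\dashv})=0$ and $R(0,{\vdash}A,\varnothing)\le d_h$. For (c), use (2) and $r_i-r_{i+1}\le d_h$. ∎

**Lemma 6.** *All $|e_h(Q)|$ and $|e'_h(Q)|$, and hence all values of $\Delta$, are $O(\lambda^3\eta)$.*

*Proof.* By (1) and symmetry, it suffices to bound $e_h(Q)$ for nonempty $Q$ without a marker. At any level $g\ge1$, the value $e_g(Q)$ compares inexact pieces with residual phrases. The cases in which $Q$ stays within the first child contribute at most $\Delta(0,\varnothing,Q)$.

In a pair round, the other cases have $Q=AY\to_gY$, so $A$ has side L. By (3) and Lemma 5(b), each such split contributes at most $\Delta(1,{\vdash}A,Y)+O(\eta)$.

In a run round, $Q$ is a prefix of a power of a child $A$, with $|A|<|Q|$. By (2), a seam exists only if $A,A$ are adjacent phrases in $S$. So locality and Lemma 3(c) leave $O(\lambda)$ choices of $A$. Each contributes $O(\eta)$, by (2) and Lemma 5(c).

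Now fix $Q$ and $h$. Let $\mathcal Q_g$ consist of $Q$ and the strings reachable from it by arrows with decreasing indices in $(g,h]$. Put $E_g=\sum_{Y\in\mathcal Q_g}|e_g(Y)|$. By Lemma 3(d), $|\mathcal Q_g|=O(\lambda)$.

Sum the bounds above over $\mathcal Q_g$, and group the terms $\Delta$ by their last argument, which lies in $\mathcal Q_{g-1}$. Lemma 4 and (1) give $E_g\le E_{g-1}+O(\lambda^2\eta)$. Finally, $E_0=O(\lambda\alpha)$. ∎

**Lemma 7.** *$|\mathrm{good}(P)-\mathrm{occ}_S(P)|=O(\lambda^5\eta\,w(P))$ for every $P$.*

*Proof.* Single letters have error at most $\alpha$. For longer $P$, classify occurrences by the first level $h$ at which they lie in one phrase or one piece. Exact pieces cancel against their phrases.

Consider occurrences that cross one boundary between children. Those at seams cancel against the removed triples. For each split $P=XY$, there remain $R(1,X,Y)$ occurrences in $S$. There are $M(1,X,Y)$ good ones if the pair is certified, and none otherwise. By Lemma 3(c), only $O(\lambda)$ splits contribute. By (3) and Lemma 6, each has error $O(\lambda^3\eta)$.

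Occurrences that cross $j\ge2$ boundaries lie in residual runs or in stacks. Their first two boundaries determine the child $A$, the alignment and $j$, so there are $O(\lambda^2)$ cases. In each case the count in $S$ is $\sum_ir_i-\sum_{i\le j}r_i$. By (2) and the bounds on $y$, the count in the stacks differs from this by $O(j\eta)$. Since $P$ has period $|A|$, we have $j\le w(P)+1$. Now sum over the rounds. ∎

**Lemma 8.** *The labelling is $O(\lambda^{13}\eta)$-tame.*

*Proof.* We show that each barely bad occurrence of a string $Q$ contains one of a small number of flaws.

*Joints lie at few offsets.* Consider a good interval with given content. Its defining joint, if it has one, has $O(\lambda^2)$ possible offsets by Lemma 3(c). By Step 5, the suffixes that start at joints further to the right are reachable by arrows from the part $Y$ after the defining joint. The left part is symmetric. By Lemma 3(d), all its joints lie among $O(\lambda^3)$ offsets.

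If $|Q|\ge416$, a barely bad occurrence of $Q$ is covered by $O(1)$ overlapping good windows at fixed offsets. So its joints lie in a set $\Gamma$ of $O(\lambda^3)$ offsets that does not depend on the occurrence. For shorter $Q$, let $\Gamma$ contain all offsets. Add $0$ and $|Q|$ to $\Gamma$.

*Flaws.* Occurrences that cross a final concatenation are met by $\eta+1$ letters. Let $I$ be any other barely bad occurrence. A *flaw* is one of the following objects inside $I$.

1. An inexact letter, or a whole stack.
2. In a pair round, two exact units that meet at a joint, or an exact unit with joints of that round on both sides or on neither side.
3. A joint touching a stack of the same round, where $I$ extends into the stack beyond the copy next to the joint.
4. A joint with an uncertified pair $(X,Y)$ whose outer ends lie in $\Gamma$. Here $X$ is a suffix of the left tail and $Y$ is a prefix of the right head, with markers allowed.

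Each end of a unit inside $I$ is a joint or an end of $I$, so it lies in $\Gamma$. A flaw is therefore described by a round and at most three offsets in $\Gamma$.

Each description fits $O(\lambda^3\eta)$ objects in all of $T_0$. For kinds 1 and 2, use level 0 and Lemma 5; by locality, the content of a stack determines its child. For kind 3, the part of $I$ in the stack leaves $O(\lambda)$ choices of child by Lemma 3(c), and Lemma 5(c) applies. For kind 4, use (3) and Lemma 6. So $O(H|\Gamma|^3\lambda^3\eta)=O(\lambda^{13}\eta)$ letters meet all occurrences that have a flaw.

*Without a flaw, $I$ would be good.* Suppose $I$ has no flaw. Then it contains no whole inexact piece, since one of lowest level would give a flaw of kind 1 or 2.

We claim that if an inexact piece starts in $I$, then the part of $I$ in it is a prefix of its head. Use induction on the level. If the first unit is inexact, apply the hypothesis. If it is a stack, then $I$ ends inside it. Suppose it is an exact $A$ in a pair round and $I$ extends beyond $A$. Then $I$ ends inside the next unit, in a prefix $Y$ of its head, by kind 2 or the hypothesis. By kind 4, $({\vdash}A,Y)$ is certified. This proves the claim, and its mirror image holds too.

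If $I$ contains no joint, it is a letter or lies in an exact piece or a stack, so it is good. Otherwise take a joint of the latest round in $I$. The part of $I$ to its right is a prefix of the right unit's head. This follows from the claim for an inexact unit, from kinds 1 and 3 for a stack, and from kind 2 and the choice of round for an exact unit. The left part is symmetric. By kind 4, the two parts form a certified pair. So $I$ is good, a contradiction. ∎

Since $\eta=O(\lambda^8/\epsilon)$, Lemmas 7 and 8 prove Theorem 2.

## VII. The RESPLICE Algorithm

We record the causes of bad intervals by *marks*. Tameness limits the number of marks at one place of a pattern. As in Example 2, a large surplus therefore needs marks at many different places. We cut between such places and exchange the continuations. Both sides of such a cut turn out to be rare among the cuts, so a short-range exchange disperses them.

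### A. Where to Cut

Cuts must cross each pattern at few offsets, even after their sides are exchanged. We first construct positions that are recognizable from the right alone. Cyclic strings are read as infinite to the right. The alphabet may include polynomially many extra letters.

**Lemma 9.** *There are a constant $c_0\ge100$ and a polynomial-time rule that gives every string sets of positions $B_0\supseteq B_1\supseteq\cdots$, for $2^i\le n$, where $B_0$ contains all positions, such that:*

*(a) whether $x\in B_i$ depends only on the $16\cdot2^i$ letters after $x$;*

*(b) elements of $B_i$ are at least $2^i$ apart;*

*(c) if $x\in B_i$, $L\ge c_0\lambda2^i$, and $B_{i+1}$ misses $[x,x+L]$, then the $\lfloor L/2\rfloor$ letters after $x$ have a period less than $2^{i+1}$.*

*Proof.* The *block* of $x\in B_i$ is the string from $x$ to its successor $x^+$ in $B_i$. Call $x$ *long* if its block has length at least $2^{i+1}$ or it has no successor. Otherwise call $x$ *tied* if its block equals the next block, and *plain* if not.

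Along consecutive plain elements, encode the blocks as bit strings of one fixed polynomial length. Replace each code by the first index at which it differs from the next code, together with its own bit there [18]. Adjacent codes stay distinct. Doing this twice gives colors $c(x)$ from a range of size $O(\lambda)$.

Put $x$ in $B_{i+1}$ in three cases:

- $x$ is long;
- $x$ is plain and $x^+$ is tied;
- $x$ and its next four successors are plain, and $c(x)>c(x^+)<c(x^{++})$.

Both $x$ and $x^+$ are kept only if $x$ is long, which gives (b). The rule inspects $B_i$ at most $6\cdot2^{i+1}$ positions ahead, which gives (a). A monotone sequence of colors has length $O(\lambda)$, so every element that is not tied has a kept element within $O(\lambda2^i)$ positions to its right. In (c), all elements of $B_i\cap[x,x+L/2]$ are therefore tied. ∎

We may assume $n\ge400$. Let $J$ be the largest integer with $100\cdot4^J\le n$. For $5\le j\le J$, put $\rho=4^j$ and $L=\rho/(8\lambda)$. Let $i^*$ be the least $i\ge0$ with $c_0\lambda2^i>L$.

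A *site* of step $j$ is a position $x$ together with one of the following $O(\lambda)$ types, whose conditions it satisfies.

- **Type $*$:** $x\in B_{i^*}$.
- **Type $(i,\to)$, for $i<i^*$:** $x\in B_i$, the next $\lfloor L/4\rfloor$ letters have a period less than $2^{i+1}$, and the previous $20\cdot2^i$ letters have none.
- **Type $(i,\leftarrow)$, for $i<i^*$:** the same, with "next" and "previous" exchanged.

The *contexts* $X$ and $Y$ of a site are the $5\rho$ letters before and after it. Each type imposes one condition on $X$ and a separate condition on $Y$.

For type $*$, let $X^+=X$ and $Y^+=Y$. For the other types, let $X^+$ extend $X$ to the right by $5\rho$ letters, continuing the smallest period of its last $16\cdot2^i$ letters. Let $Y^+$ extend $Y$ to the left symmetrically.

An offset of a string $P$ is *feasible* for a type if $P$ agrees, wherever they overlap, with some permitted $X$ and some permitted $Y$ placed on the two sides of that offset.

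**Lemma 10.** *Among any $\rho$ consecutive offsets of any string $P$, at most $\kappa=O(\lambda^2)$ are feasible for a given type.*

*Proof.* Suppose the type requires $B_i$, and extend $P$ arbitrarily to the right. A feasible offset $s$ lies in $B_g$ whenever $g\le i$ and $|P|-s\ge16\cdot2^g$. Split the values of $|P|-s$ into dyadic ranges. By Lemma 9(b), any $m$ consecutive offsets include $O(m/2^i+\lambda)$ feasible ones. This settles type $*$.

For the other types, two feasible offsets cannot be at a distance between $20\cdot2^i$ and $L/4$. The string between them would have a period less than $2^{i+1}$ by one site's condition, and none by the other's. So each range of length $L/4$ contains $O(\lambda)$ feasible offsets. ∎

### B. The Algorithm

The *$r$-neighborhood* of a position consists of the $r$ letters on each side of it. A mark is a position with a *level* in $[1,J]$. Marks move with the surrounding text.

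**Initial marks.** A position of $T_0$ is a *$g$-seed* if its $4^g$-neighborhood is bad, while every interval of length at most $4^{g-1}$ in its $3\cdot4^g$-neighborhood is good. For each $g\in[1,J]$, put level-$g$ marks on a maximal set of $g$-seeds that are pairwise at least $4^g$ apart. They have the following property.

> $(\dagger)$ Every position in a bad interval of length at most $4^g$, where $g\le J$, is within $5\cdot4^g$ of a mark of level at most $g$.

Indeed, either the position is a $g$-seed, or a bad interval of length at most $4^{g-1}$ lies within distance $3\cdot4^g$ and we repeat the argument there. Letters are good, so we reach a seed within distance $4\cdot4^g$.

**Step $j=1,\dots,J$.** Call a mark *old* if its level is at most $j-4$. Steps $j\le4$ do nothing. A site *sees* the old marks within distance $4\rho$ of it.

Consider a type $t$ and contexts $X,Y$. A *left witness* of $(t,X,Y)$ is an old mark that is seen by some site with these data and whose $\rho/8$-neighborhood occurs in $X^+$. *Right witnesses* are defined using $Y^+$. Call $(t,X,Y)$ *crowded* if it has at least $\sigma$ witnesses of each kind.

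1. The *candidates* are the sites that have crowded data and see an old mark. Choose a maximal set of candidates that are pairwise more than $10\rho$ apart. These are the *cuts*.
2. For every $g$, delete each level-$g$ mark within distance $14\cdot4^{\max(g,j)}$ of a cut.
3. If there are cuts, let $\Lambda$ be the largest number of them that share a type and a left context, or a type and a right context. Put $q=\lceil\Lambda/\sigma\rceil$ and $D=q\Lambda$.
4. For each type in turn, sort its cuts by right context. Form consecutive batches of $D$, leaving fewer than $D$ cuts over. In each batch, split the right sides into $q$ consecutive groups of $\Lambda$. Sort the left sides by context, deal them to the groups in rotation, and join left to right sides within each group. Restore a single cycle by applying Lemma 2 to the batched cuts.
5. Put a level-$j$ mark at each rejoined cut. At each leftover cut, overwrite the next letter with a new letter outside $\Sigma$.

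Call the result $T_j$. After step $J$, open the cycle anywhere and replace the new letters by arbitrary letters of $\Sigma$. This is $T$. The running time is polynomial.

We use three immediate properties.

- Each left side moves at most $D+2$ places in the sorted list.
- At most $2\sigma+2$ rejoined cuts of one type have the same pair $(X,Y)$. Indeed, $Y$ meets at most two groups, each group receives $X$ at most $\sigma$ times, and patching adds at most two.
- If a level-$g$ mark survives step $j$, that step does not change its $9\cdot4^{\max(g,j)}$-neighborhood.

### C. Analysis

A set of marks is *$j$-aligned* if each of them has a *reference position* within distance $4^j$, such that the $8\cdot4^j$-neighborhoods of all the reference positions spell the same string. Let $N_j$ be the largest size of a $j$-aligned set of marks of level at most $j$ in $T_j$. Thus $N_0=0$.

Grouping marks by offset, in ranges of length $4^j$, gives the following.

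> $(\ddagger)$ In $T_j$ and at all later times, $O(N_j)$ marks of level at most $j$ have a $9\cdot4^j$-neighborhood that occurs in a given string of length $O(4^j)$.

The main point is that $N_j$ grows additively with $j$.

**Lemma 11.** *$N_j\le N_{j-1}+O(\lambda^3\sigma)$. Hence all $N_j$ are at most some $N=O(\lambda^4\sigma)$.*

*Proof.* Take a $j$-aligned set with common string $U$. Index $U$ from $-8\rho$ to $8\rho$, where $\rho=4^j$. Each mark has an offset in $[-\rho,\rho]$.

*Marks of level $g\in[j-3,j]$.* Their $5\cdot4^g$-neighborhoods occur in $U$ and have not changed since the marks were created. For those created at cuts, there are $O(\lambda)$ types, $O(\kappa)$ feasible offsets per type, and $O(\sigma)$ marks for each. This gives $O(\lambda^3\sigma)$ marks.

Split the offsets of the initial marks into $O(1)$ ranges of length $4^g$. Widen one range by $4^g$ on both sides, and let $Q$ be its content. Each seed in the range lies in a barely bad occurrence of $Q$ in $T_0$. By tameness and the spacing of the marks, there are $O(\sigma)$ of them.

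*Old marks.* These survived step $j$, so they have the same surroundings in $T_{j-1}$. We show that all but $2\sigma$ of them are $(j-1)$-aligned there.

Suppose that $U[-3\rho,3\rho)$ has a period $p\le\rho/4$. Move each reference position towards its mark by multiples of $p$, until it is within $\rho/4$. The $2\rho$-neighborhoods of the new positions agree, as required.

Otherwise, drop the $\sigma$ smallest and the $\sigma$ largest offsets. If the remaining offsets span at most $\rho/2$, a common shift of the reference positions aligns them. If not, there is a $z\in[-3\rho/4,3\rho/4]$ with $\sigma$ marks at offsets at most $z-\rho/4$ and $\sigma$ marks at offsets at least $z+\rho/4$. We derive a contradiction from the following claim.

*Claim: $U$ has a site at an offset $x$ with $|x|\le3\rho$ such that $X^+$ contains $U[-2\rho,z)$ and $Y^+$ contains $U[z+\rho/8,2\rho)$.*

Let $x_0=z$. As long as possible, let $x_{i+1}$ be the first element of $B_{i+1}$ in $[x_i,x_i+L]$, stopping at $x_{i^*}$. All these positions lie in $[z,z+\rho/8]$. If $x_{i^*}$ exists, it is the required site, of type $*$.

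Otherwise, by Lemma 9(c), some $x_i$ with $i<i^*$ is followed by $\lfloor L/2\rfloor$ letters with a period $p<2^{i+1}$. Extend them to a maximal interval of period $p$ in $U[-3\rho,3\rho)$. This interval is not the whole range, so the period breaks at one of its ends. Choose $x\equiv x_i\pmod p$ in the interval, at a distance in $[16\cdot2^i,18\cdot2^i)$ from that end.

By Lemma 9(a), $x\in B_i$. On the side away from the break, the period continues for $\lfloor L/4\rfloor$ letters. The $20\cdot2^i$ letters on the other side have no period less than $2^{i+1}$, since by Fine–Wilf they would then have period $p$. So $x$ is a site of type $(i,\to)$ or $(i,\leftarrow)$. By Fine–Wilf again, $X^+$ agrees with $U$ up to $\max(x,x_i)$, and $Y^+$ agrees with $U$ from $\min(x,x_i)$ on. This proves the claim.

The contexts of this site lie in $U$. So each of our old marks is seen by a site with the same data $(t,X,Y)$. The two groups of $\sigma$ marks are left and right witnesses. Hence all these sites are candidates, and each is within $10\rho$ of a cut. The marks were therefore deleted in step $j$, a contradiction. ∎

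**Lemma 12.** *In every step, $\Lambda=O(\lambda^{10}\sigma)$ and $D=O(\lambda^{20}\sigma)$.*

*Proof.* Fix $t$ and $X$. Since $9\cdot4^{j-4}\le\rho/8$, we can apply $(\ddagger)$ at level $j-4$ to $X^+$. It shows that there are $O(N)$ left witnesses in total, over all $Y$. Each is seen by $O(\kappa)$ sites of type $t$. So $(t,X,Y)$ is crowded for $O(\kappa N/\sigma)$ strings $Y$.

For one such $Y$, distinct cuts see distinct old marks, whose $\rho/8$-neighborhoods occur in $XY$. By $(\ddagger)$ there are $O(N)$ such cuts. Right contexts are symmetric. Hence $\Lambda=O(\kappa N^2/\sigma)$. ∎

**Proof of Theorem 3.** Fix $P$ over $\Sigma$ and write $w=w(P)$. If $|P|\ge40\cdot4^J$, then $|P|>n/10$ and both counts are $O(w)$. Assume that $P$ is shorter.

A level-$g$ mark is *$j$-deep* in an occurrence if it lies inside the occurrence, at distance at least $20\cdot4^{\max(g,j)}$ from both ends. Let $a_j$ count the occurrences of $P$ in $T_j$ that have no $j$-deep mark. Then $a_J=\mathrm{occ}_{T_J}(P)$.

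*The initial count.* Every good occurrence is counted by $a_0$. Take a bad occurrence counted by $a_0$, and let its shortest bad subinterval have length in $(4^{g-1},4^g]$. That subinterval lies in the prefix or the suffix of length $\min(|P|,26\cdot4^g)$. This follows from $(\dagger)$ if $g\le J$, and from the bound on $|P|$ otherwise.

This prefix or suffix is barely bad. Applying tameness to these $O(\lambda)$ strings gives $|a_0-\mathrm{good}(P)|=O(\lambda\sigma w)$.

*One step.* First replace "$(j-1)$-deep" by "$j$-deep" in $T_{j-1}$. A newly counted occurrence has a $(j-1)$-deep mark of level at most $j-1$ within $20\rho$ of an end. Apply $(\ddagger)$ to the prefix and the suffix of $P$ of length $\min(|P|,23\rho)$. There are $O(N)$ such marks, and so $O(Nw)$ such occurrences.

Now perform step $j$. Leftover cuts and overwritten letters touch $O(\lambda Dw)$ occurrences, which we set aside. Occurrences with no cut inside correspond one-to-one before and after the step, and they have the same $j$-deep marks. It remains to compare the counted occurrences that contain a batched cut.

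If $|P|>10\rho$, that cut lies within $24\rho$ of an end of the occurrence. This is because it sees an old mark before the step and carries a mark afterwards. By Lemma 10, there are $O(\lambda\kappa)$ possible types and offsets. At each of them, $P$ covers a whole context. So at most $\Lambda$ cuts qualify, both before and after the step.

If $|P|\le10\rho$, an occurrence contains at most one cut and no $j$-deep mark. Again there are $O(\lambda\kappa)$ types and offsets. If $P$ covers a whole context, the bound $\Lambda$ applies. Otherwise the right sides that match $P$ form an interval of the sorted list. Only $O(D)$ left sides enter or leave this interval.

Altogether,
$$|a_j-a_{j-1}|=O\big((N+\lambda D)w+\lambda\kappa D\big)=O(\lambda^{23}\sigma w).$$
Sum this over the $O(\lambda)$ steps. Opening the cycle and replacing the $O(\lambda^{22}\sigma)$ new letters changes the count by a further $O(\lambda^{22}\sigma w)$. ∎

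This completes the proof of Theorem 1.

## VIII. A Lower Bound for Each Pattern

The following standard group-privacy argument shows that the factor $w(P)/\epsilon$ is necessary.

**Theorem 4.** *Let $0<\epsilon\le1$ and $1\le|P|\le\epsilon n/8$. Every $\epsilon$-DP estimator of $\mathrm{occ}_S(P)$ has, on some $S\in\Sigma^n$, error at least $w(P)/(4\epsilon)$ with probability greater than $1/10$.*

*Proof.* Let $m=|P|$ and $t=\lceil1/\epsilon\rceil$, so that $4mt\le n$. We find two strings at Hamming distance $t$ whose counts differ by at least $tw(P)/2$.

If $w(P)\ge2$, extend $P$ periodically to length $n$. Change $t$ letters that are $2m$ apart and at least $m$ from the ends. A length-$m$ window containing a changed letter no longer has period $\mathrm{per}(P)$. So each change destroys at least $\lfloor w(P)\rfloor$ occurrences and creates none.

If $w(P)<2$, choose a letter $c$ with $P\ne c^m$. Turn $c^{3m}$ into $c^mPc^m$ one letter at a time. Some change, from $V$ to $V'$, alters the count of $P$. Take $V^t$ and $(V')^t$, padded with $c$. Every occurrence contains a letter other than $c$, so it lies within one copy. The counts therefore differ by at least $t$.

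Suppose the error were below $w(P)/(4\epsilon)$ with probability at least $9/10$ on both strings. The two sets of accurate outputs are disjoint. Group privacy would then give $9/10\le e^{\epsilon t}/10\le e^2/10$, which is false. ∎
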